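\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{On Counting Supporting Hyperplanes for Robust Log-Optimal Portfolios:\\ An Interval Covering Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \textit{robust log-optimal} portfolio has the best worst-case expected logarithmic growth over a family of return distributions. Hsieh approximated this problem by a linear program, replacing the logarithm with \textit{supporting hyperplanes}, and showed that a greedy algorithm meets a prescribed error with the fewest hyperplanes. That proof rests on a formula for the error where two hyperplanes cross, and on three lemmas about the formula. In this paper, we prove the theorem without any of them. The hyperplane at $z$ is accurate at $x$ exactly when $(1+x)/(1+z)$ lies between two constants, so the optimality of the algorithm reduces to a telescoping product. The argument also gives the optimal number explicitly. In addition, it shows that requiring tangency at both endpoints, as the theorem does, costs exactly one hyperplane.
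\end{abstract}

{\small \textbf{keywords:} Kelly Criterion, Distributionally Robust Optimization, Supporting Hyperplanes, Piecewise Linear Approximation.}

\section{Introduction}\label{sec:intro}

An investor who divides wealth among risky assets needs a criterion for comparing allocations. For a single period, the classical criterion is the mean-variance trade-off of \cite{markowitz}. For repeated investment, \cite{kelly} proposes the expected logarithmic growth of wealth. Since the return distribution is rarely known, several authors optimize against the worst member of an \textit{ambiguity set}; e.g., see \cite{rkw} for moment information and \cite{sunboyd} for finitely many outcomes.

For polyhedral ambiguity sets, Hsieh \cite{hsieh} replaces $\log(1+x)$ by a minimum of tangent lines and obtains a linear program whose size grows with the number of tangents. The main approximation result, \cite[Theorem~4.1]{hsieh}, says that a left-to-right algorithm minimizes this number for a given error.\footnote{Statement numbers and comments on the proofs in \cite{hsieh} refer to its arXiv version.} The proof computes the intersection of two tangents and the error there. It then establishes a limit of this error, its monotonicity through an estimate of its derivative, and a recursion for the points of tangency. Lastly, it compares two partitions by contradiction. Later, \cite{hsiehlu} extends the method to separable utilities with turnover costs. That paper uses the monotone error of a single tangent, locates the maximum error between two tangents, and obtains each step from two successive equations; see \cite[Lemmas~3.1--3.2 and Theorems~3.2--3.3]{hsiehlu}. Recently, \cite{hsiehgan} treats Wasserstein ambiguity and bounds the optimal number from above by using a uniform mesh.

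There is also a general literature on piecewise linear approximation. See \cite{rote} for convergence rates of tangent and chord approximations, and \cite{ngueveu,lina} for greedy algorithms that minimize the number of segments. Closest to our argument is \cite{ms}, which uses geometrically spaced tangents to control a \textit{relative} error. It obtains a lower bound for the square root from the fact that one tangent serves only an interval of bounded endpoint ratio.

Thus, neither the study of a single tangent nor the idea of counting by ratios originates here. Our observation is that, for the \textit{absolute} error of the logarithm, one ratio test settles all that the theorem requires: the existence and uniqueness of each step, the error bound, termination, and minimality.

\subsection{Contributions of this Paper}
\begin{itemize}
\item We give a short proof of \cite[Theorem~4.1]{hsieh} for every tolerance and every interval, with a formula for the optimal number; see Lemma~\ref{lem:ratio} and Theorem~\ref{thm:main}. Its only analytic input is that $r-1-\log r$ first decreases and then increases. No intersection point is computed, the two-tangent error is never differentiated, and no exchange argument is needed.
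\item We recover the three auxiliary lemmas of \cite{hsieh} as by-products; see Remark~\ref{rem:lemmas}.
\item We show that exactly one hyperplane is saved if tangency at the endpoints is not required, and that arbitrary affine majorants save no more; see Theorem~\ref{thm:free}.
\end{itemize}
The proof of the main theorem is contained in Sections~\ref{sec:single}, \ref{sec:pair} and~\ref{sec:count}, and uses no cited result.

\section{Problem Formulation}\label{sec:formulation}

This section recalls the portfolio problem that motivates the approximation.

\subsection{Distributional Robust Log-Optimal Portfolio}
Suppose that the return vector of $n$ assets takes the values $x^1,\dots,x^m\in\mathbb{R}^n$ with unknown probabilities $p=(p_1,\dots,p_m)\in\mathcal{P}$. Let $\mathcal{K}\subset\mathbb{R}^n$ be a nonempty polytope of admissible weights. Assume that $K^Tx^j\in[x_{\min},x_{\max}]$ for all $K\in\mathcal{K}$ and all $j$, where $-1<x_{\min}<x_{\max}$. The robust growth rate and its optimal value are
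\[
G(K):=\inf_{p\in\mathcal{P}}\sum_{j=1}^m p_j\log(1+K^Tx^j),\qquad g^*:=\max_{K\in\mathcal{K}}G(K).
\]

\subsection{Polyhedral Ambiguity Set}
Let $\mathcal{P}:=\{p\ge0:\ \sum_jp_j=1,\ A_0p=d_0,\ A_1p\le d_1\}$ be nonempty. A linear program with a finite optimum has a dual that attains the same value; see \cite{schrijver}. Hence, for every $q\in\mathbb{R}^m$,
\begin{equation}\label{eq:dual}
\min_{p\in\mathcal{P}}p^Tq=\max_{W,\,v,\,\lambda\ge0}\left\{W-v^Td_0-\lambda^Td_1:\ W\le(q+A_0^Tv+A_1^T\lambda)_j\ \text{ for all }j\right\}.
\end{equation}
Taking $q_j=\log(1+K^Tx^j)$ and eliminating $W$ gives the concave reformulation in \cite[Section~2.1]{sunboyd} and \cite[Theorem~2.1]{hsieh}. We claim nothing new about this step.

\section{Supporting Hyperplane Approximation}\label{sec:approx}

In this section, we describe the error of one hyperplane and recall the resulting linear program.

\subsection{Error of a Single Hyperplane}\label{sec:single}
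The supporting hyperplane of $f(x):=\log(1+x)$ at a point $z>-1$ is the tangent line
\[
h_z(x):=\log(1+z)+\frac{x-z}{1+z}.
\]
Its error at $x>-1$ depends only on a ratio:
\begin{equation}\label{eq:phi}
h_z(x)-f(x)=\varphi\left(\frac{1+x}{1+z}\right),\qquad \varphi(r):=r-1-\log r.
\end{equation}
Since $\varphi'(r)=1-1/r$, the function $\varphi$ decreases strictly from $\infty$ to $0$ on $(0,1]$ and increases strictly from $0$ to $\infty$ on $[1,\infty)$. Given a tolerance $\varepsilon>0$, the equation $\varphi(r)=\varepsilon$ therefore has exactly two roots $\beta_-<1<\beta_+$, and
\begin{equation}\label{eq:window}
0\le h_z(x)-f(x)\le\varepsilon\quad\Longleftrightarrow\quad \beta_-(1+z)\le1+x\le\beta_+(1+z).
\end{equation}
We call this interval of values of $x$ the \textit{window} of $h_z$. In the sequel, we write
\[
\rho:=\frac{\beta_+}{\beta_-}>1,\qquad R:=\frac{1+x_{\max}}{1+x_{\min}}>1.
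\]
In the variable $1+x$, every window has endpoint ratio $\rho$, and the interval to be covered has endpoint ratio $R$.

A partition $x_{\min}=z_0<z_1<\dots<z_L=x_{\max}$ determines $L+1$ hyperplanes and the approximation $H:=\min_l h_{z_l}\ge f$. Its \textit{uniform error} is the maximum of $H-f$ over $[x_{\min},x_{\max}]$.

\subsection{Linear Program Formulation}

\begin{problem}[Approximate Robust Log-Optimal Portfolio \cite{hsieh}]\label{prob:lp}
Maximize $W-v^Td_0-\lambda^Td_1$ over $K\in\mathcal{K}$, $W$, $v$ and $\lambda\ge0$, subject to
\[
W\le h_{z_l}(K^Tx^j)+(A_0^Tv+A_1^T\lambda)_j,\qquad j=1,\dots,m,\quad l=0,\dots,L.
\]
\end{problem}

\begin{remark}[Role of the Uniform Error]
By \eqref{eq:dual}, Problem~\ref{prob:lp} maximizes $G_h(K):=\min_{p\in\mathcal{P}}\sum_jp_jH(K^Tx^j)$. If the uniform error is at most $\varepsilon$, then $G\le G_h\le G+\varepsilon$. Hence an optimal weight $K_h$ satisfies $G(K_h)\ge G_h(K_h)-\varepsilon\ge g^*-\varepsilon$; compare \cite[Proposition~3.10]{hsiehgan}.
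\end{remark}

\section{Optimal Number of Hyperplanes}\label{sec:optimal}

We now find the smallest partition that meets the tolerance $\varepsilon$.

\subsection{Error Between Two Partition Points}\label{sec:pair}
For $-1<z\le z'$, define
\[
e(z,z'):=\max_{x\in[z,z']}\ \min\{h_z(x)-f(x),\ h_{z'}(x)-f(x)\}.
\]
By \eqref{eq:phi}, the first term increases from zero on $[z,z']$ and the second decreases to zero, so the maximum occurs where the two lines meet. Thus $e_i(x):=e(x_{i-1},x)$ is the error function that \cite{hsieh} attaches to a partition point $x_{i-1}$.

Also by \eqref{eq:phi}, the value $h_z(x)$ grows as $z$ moves away from $x$ in either direction. Hence only the two neighboring hyperplanes matter on each subinterval, and the uniform error of a partition equals $\max_l e(z_{l-1},z_l)$.

\begin{lemma}[Ratio Test]\label{lem:ratio}
Let $-1<z\le z'$. Then $e(z,z')$ is less than, equal to, or greater than $\varepsilon$ according as $(1+z')/(1+z)$ is less than, equal to, or greater than $\rho$.
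\end{lemma}

\begin{proof}
Let $s$ be the right end of the window of $h_z$, and let $t$ be the left end of the window of $h_{z'}$:
\[
1+s=\beta_+(1+z),\qquad 1+t=\beta_-(1+z').
\]
Note that $s>z$ and $t<z'$. By \eqref{eq:phi}, the points of $[z,z']$ where both errors are at least $\varepsilon$ are exactly those with $s\le x\le t$, and both errors exceed $\varepsilon$ exactly when $s<x<t$. Hence $e(z,z')\ge\varepsilon$ if and only if $s\le t$, and $e(z,z')>\varepsilon$ if and only if $s<t$. These two conditions read $(1+z')/(1+z)\ge\rho$ and $(1+z')/(1+z)>\rho$.
\end{proof}

\subsection{The Partition Points and Their Number}\label{sec:count}
Algorithm~\ref{alg:greedy} restates the algorithm of \cite{hsieh}. Its last line makes explicit the convention $x_M=x_{\max}$ used in the proof given there.\footnote{Without this convention the count is the same, and the error bound holds on the larger interval $[x_{\min},x_M]$.}

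\begin{algorithm}[h!]
\caption{Greedy Choice of Hyperplanes \cite{hsieh}}\label{alg:greedy}
\begin{algorithmic}[1]
\Require $\varepsilon>0$ and $-1<x_{\min}<x_{\max}$
\Ensure hyperplanes $h_{x_0},\dots,h_{x_M}$
\State $i:=0$ and $x_0:=x_{\min}$
\Repeat
\State increase $i$ by one, and let $x_i>x_{i-1}$ solve $e_i(x_i)=\varepsilon$
\Until{$x_i\ge x_{\max}$}
\State $M:=i$ and $x_M:=x_{\max}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal Number of Hyperplanes]\label{thm:main}
Let $\varepsilon>0$ and $-1<x_{\min}<x_{\max}$. Each step of Algorithm~\ref{alg:greedy} has a unique solution, and the algorithm stops at
\begin{equation}\label{eq:M}
M=\left\lceil\frac{\log R}{\log\rho}\right\rceil.
\end{equation}
Moreover, the following statements hold.
\begin{itemize}
\item[$(i)$] For $i=1,\dots,M$ and all $x\in[x_{i-1},x_i]$, we have $e_i(x)\le\varepsilon$.
\item[$(ii)$] Every partition $x_{\min}=z_0<\dots<z_L=x_{\max}$ with $e(z_{l-1},z_l)\le\varepsilon$ for all $l$ has $L\ge M$.
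\end{itemize}
Thus the algorithm uses the minimum number of hyperplanes, namely $M+1$, whether the tolerance is imposed as in $(i)$ or on the uniform error.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ratio}, the equation $e_i(x_i)=\varepsilon$ means $1+x_i=\rho(1+x_{i-1})$. The loop therefore generates $1+x_i=\rho^i(1+x_{\min})$ and stops at the least integer $M$ with $\rho^M\ge R$, which is \eqref{eq:M}. Every $x\in[x_{i-1},x_i]$ satisfies $1+x\le\rho(1+x_{i-1})$, also after $x_M$ is lowered to $x_{\max}$, so the lemma gives~$(i)$. For a partition as in~$(ii)$, the lemma gives
\[
R=\prod_{l=1}^{L}\frac{1+z_l}{1+z_{l-1}}\le\rho^L,
\]
and hence $L\ge M$.
\end{proof}

\begin{remark}[Recovering the Auxiliary Lemmas]\label{rem:lemmas}
As $\varepsilon$ runs through $(0,\infty)$, the ratio $\rho$ increases strictly and continuously from $1$ to $\infty$. Lemma~\ref{lem:ratio} says that $e(z,z')$ is the inverse of this map, evaluated at $(1+z')/(1+z)$. So $e(z,z')$ tends to zero as $z'\downarrow z$ and is strictly increasing in $z'$. These are \cite[Lemmas~4.1 and~4.2]{hsieh}.

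Next, \cite[Lemma~4.3]{hsieh} writes the step as $x_{i+1}=(1+\alpha)x_i+\alpha$, where $\alpha>0$ and $\beta$ solve $\varphi(\beta)=\varepsilon$ and $\beta=\frac{1+\alpha}{\alpha}\log(1+\alpha)$. Since
\[
\varphi(\beta)-\varphi\left(\frac{\beta}{1+\alpha}\right)=\frac{\alpha\beta}{1+\alpha}-\log(1+\alpha),
\]
these equations say exactly that $\beta=\beta_+$ and $\beta/(1+\alpha)=\beta_-$. Hence $1+\alpha=\rho$, and the two recursions agree.
\end{remark}

\subsection{Removing the Endpoint Requirement}\label{sec:free}
Theorem~\ref{thm:main}, like the proof in \cite{hsieh}, compares partitions that contain both endpoints. The next result shows that this requirement is essential to the statement, and determines its cost.

\begin{theorem}[Freely Placed Hyperplanes]\label{thm:free}
Let $M$ be given by \eqref{eq:M}. The least number $N$ of affine functions $\ell_1,\dots,\ell_N$ such that
\[
0\le\min_i\ell_i(x)-f(x)\le\varepsilon\qquad\text{for all }x\in[x_{\min},x_{\max}]
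\]
is $M$. It is attained by supporting hyperplanes at points of $[x_{\min},x_{\max}]$.
\end{theorem}

\begin{proof}
For $i=1,\dots,M$, define $w_i$ by $\beta_-(1+w_i)=\rho^{i-1}(1+x_{\min})$. By \eqref{eq:window}, the window of $h_{w_i}$ is given by
\[
\rho^{i-1}\le\frac{1+x}{1+x_{\min}}\le\rho^i.
\]
Since $\rho^{M-1}<R\le\rho^M$, these windows cover $[x_{\min},x_{\max}]$, and only $w_M$ can lie outside this interval. If it does, replace it by $x_{\max}$. The last window then moves left and still contains $x_{\max}$, so the cover persists. Hence $M$ hyperplanes suffice.

Conversely, let $\ell_1,\dots,\ell_N$ meet the tolerance. The points of $[x_{\min},x_{\max}]$ where $\ell_i$ attains the minimum form a closed interval $J_i$. If $J_i$ is nonempty, let $z$ minimize $\ell_i-f$ on it. For $x\in J_i$,
\[
\ell_i(x)-h_z(x)=\bigl(\ell_i(z)-f(z)\bigr)+\bigl(\ell_i'(z)-f'(z)\bigr)(x-z)\ge0,
\]
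because the first term is nonnegative by assumption and the second by the choice of $z$. Thus $h_z-f\le\varepsilon$ on $J_i$, so $J_i$ lies in the window of $h_z$. In the coordinate $\log(1+x)$, each $J_i$ therefore has length at most $\log\rho$, and together they cover an interval of length $\log R$. It follows that $N\ge M$.
\end{proof}

\section{An Illustrative Example}\label{sec:example}

\begin{example}[Portfolio Returns Between $-50\%$ and $50\%$]
Take $\varepsilon=0.01$, the tolerance used in the empirical study of \cite{hsieh}. Then $\beta_-\approx0.8652$, $\beta_+\approx1.1482$ and $\rho\approx1.3271$. For $[x_{\min},x_{\max}]=[-0.5,0.5]$, we have $R=3$ and $\log R/\log\rho\approx3.88$, so $M=4$. Algorithm~\ref{alg:greedy} returns five hyperplanes, tangent at approximately
\[
-0.5,\quad-0.336,\quad-0.119,\quad0.169,\quad0.5.
\]
Without the endpoint requirement, four hyperplanes are necessary and sufficient. The points given by Theorem~\ref{thm:free} are approximately $-0.422$, $-0.233$, $0.018$ and $0.351$.
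\end{example}

\section{Conclusions and Future Work}\label{sec:conclusion}

All supporting hyperplanes of the logarithm are accurate on windows with the same endpoint ratio. From this fact we obtained the optimality of Hsieh's algorithm, the number of hyperplanes it uses, and the exact cost of tangency at the endpoints.

The count concerns uniform accuracy on an interval, whereas a portfolio problem needs high accuracy mainly near the returns of its optimal weights. A natural next question is how many hyperplanes are needed when only the guarantee $G(K_h)\ge g^*-\varepsilon$ is required.

\end{document}
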